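# The Exponent of Acceleration in General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Abernethy derived Nesterov's $O(1/T^2)$ rate from weighted optimistic play in a zero-sum game where one of the two players has a strongly convex loss. We determine what happens with any number of players and no zero-sum, potential or monotone structure. The best dimension-free rate of convergence to coarse correlated equilibrium is $T^{-p}$, up to one logarithm, where $p$ is read off from the cycles of the graph recording who influences whom. The only possible exponents are $1,2,4,6,\dots$ and $\infty$, the last meaning linear convergence. Nesterov's exponent comes from a cycle of two players, and a cycle of three can have rate $T^{-4}$. The polynomial rates are attained by uncoupled optimistic dynamics, and the lower bounds hold for all randomized, centralized methods. We also give a formula for the complexity in terms of all the curvature and coupling constants, tight up to logarithms and a factor of the number of players.

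## 1 Introduction

When every player of a game has low regret, the distribution of past play is an approximate *coarse correlated equilibrium* (CCE). Much work has gone into making this convergence fast. Optimistic learning, in which a player acts on a guess of its next loss, has brought the error after $T$ rounds from $1/\sqrt T$ down to about $1/T$.

Some zero-sum games allow more. Wang and Abernethy [1] study the *Fenchel game* $\langle x,y\rangle-f^*(y)$ of a smooth convex function $f$. They give round $t$ weight $t$, let the $y$-player be optimistic, and obtain error $O(1/T^2)$. The resulting algorithm is Nesterov's method [2]. Their proof is a cancellation: the movement of the $x$-player enters one player's regret bound with a plus sign and the other's with a minus sign. In a zero-sum game only the sum of the regrets matters.

In a general-sum game each regret has to be small separately, so this cancellation is unavailable. Does acceleration survive? If it does, what determines the exponent, and is $2$ the limit?

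Call a player *curved* if its loss is strongly convex in its own action, and *flat* otherwise. Draw an edge $j\to i$ if the action of $j$ affects the incentives of $i$. For a simple directed cycle $C$, put

$$
p(C)=\begin{cases}1&\text{if all players on $C$ are flat},\\ \infty&\text{if all players on $C$ are curved},\\ 2k&\text{otherwise, where $k$ is the length of the longest run of curved players on $C$.}\end{cases}
$$

Let $p=\min_C p(C)$, with $p=\infty$ if there is no cycle. Our results are as follows.

1. The optimal error after $T$ rounds lies between $c/T^p$ and $C\log T/T^p$. The Fenchel game has $p=2$. So does a directed ring of any length with a single curved player. A directed ring of $n$ players with a single flat player has $p=2(n-1)$.
2. One explicit quantity gives the number of rounds needed for every choice of curvatures, couplings and diameters, up to logarithms and a factor $n$.
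3. When $p=\infty$, convergence is linear. Its rate is governed by a spectral radius that generalizes Nesterov's $\sqrt\kappa$.
4. When influence is mutual, meaning that the graph is symmetric, we remove the logarithm. The optimal rate is then $\Theta(1/T)$, $\Theta(1/T^2)$, or at least linear.
5. The dynamics behind these results use some rounds only as rehearsals. In two Euclidean cases we need no rehearsals. We obtain $O(1/T^2)$ for two-player general-sum games with a curved player, in the protocol of [1]. We also obtain constant individual regret for any number of players without curvature.

**Related works:** Weighted dynamics for zero-sum games are developed in [1, 3, 4]. The $1/T^2$ rate for bilinearly coupled saddle problems with one strongly convex side is classical [5], and lower bounds for saddle problems appear in [6, 7].

Optimism [8] was brought to general-sum games by [9]. In normal-form games it yields polylogarithmic regret [10] and, recently, constant regret [11, 12, 13]; see [14] for alternating play. For general convex games, [15] obtains logarithmic regret with dimension-dependent constants. Clairvoyant dynamics [16, 17] reach a CCE at the dimension-free rate $O(\log T/T)$. We know of no earlier dimension-free rate beyond $1/T$ for general-sum convex games, even with curvature. Ellipsoid methods [18] reach high accuracy at a cost polynomial in the dimension. Matrix games admit faster methods [19] that use their bilinear structure, which we do not assume.

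Several ingredients are borrowed. Rehearsal rounds come from [16, 17]. Slowing down a player who is doing well is the idea of cautious optimism [20], and our rule for doing so has the form of the adaptive step sizes of [21, 22]. Section 6 separates two learning rates, as in [23]. The lower bound hides a chain of directions, as in [24, 25].

## 2 Preliminaries

**Convex games.** Player $i\in\{1,\dots,n\}$ chooses $x_i$ from a compact convex subset $K_i$ of a finite-dimensional normed space. It has a continuous 1-strongly convex regularizer $R_i:K_i\to[0,D_i^2/2]$, where $D_i>0$. Strong convexity at a midpoint gives $\operatorname{diam}K_i\le 2D_i$. Write $\operatorname{Lip}$ for the Lipschitz constant on $K_i$. We assume the following about the losses.

* Each $\ell_i(\cdot,x_{-i})$ is lower semicontinuous and $\mu_i$-strongly convex, with $\mu_i\ge0$, and varies by at most $B$ over $K_i$.
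* For a nonnegative matrix $L$ with zero diagonal,
$$
\operatorname{Lip}\big(\ell_i(\cdot,x_{-i})-\ell_i(\cdot,x'_{-i})\big)\le\sum_jL_{ij}\|x_j-x_j'\|.\tag{1}
$$

Player $i$ is curved if $\mu_i>0$, and $j\to i$ is an edge if $L_{ij}>0$. Let $\bar L$ be the largest row sum of $L$. Enlarging $B$ if necessary, we assume $B\ge\mu_iD_i^2+D_i(LD)_i$ for all $i$.

If $x$ minimizes a $\sigma$-strongly convex function $\phi$ over a convex set, then $\phi(u)\ge\phi(x)+\frac\sigma2\|u-x\|^2$ on that set. If $x'$ minimizes another such function $\phi'$, adding the two inequalities gives
$$
\|x-x'\|\le\operatorname{Lip}(\phi-\phi')/\sigma.\tag{2}
$$

**Equilibria and weighted regret.** The *gap* of a finitely supported distribution $\nu$ on action profiles is
$$
\operatorname{gap}(\nu)=\max_i\max_{u\in K_i}\mathbb E_{x\sim\nu}\big[\ell_i(x)-\ell_i(u,x_{-i})\big].
$$
An $\epsilon$-CCE is a distribution with gap at most $\epsilon$. Given profiles $x^1,\dots,x^S$ and weights $\alpha_t>0$, put $A_t=\sum_{s\le t}\alpha_s$ and
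$$
\mathrm{Reg}_i=\max_{u\in K_i}\sum_{t=1}^S\alpha_t\big[\ell_i(x^t)-\ell_i(u,x^t_{-i})\big].
$$
The distribution giving $x^t$ probability $\alpha_t/A_S$ has gap $\max_i\mathrm{Reg}_i/A_S$. All our algorithms output this distribution.

**Complexity.** In one *round*, a profile $x$ is played and each player observes the function $\ell_i(\cdot,x_{-i})$. A *method* knows the sets, regularizers and parameters, and may randomize and pool all observations. Fix $(L,\mu,D,B)$. Let $\mathcal E(T)$ be the minimax expected gap after $T$ rounds, over all games with these parameters in all dimensions and norms. Let $\mathcal T(\epsilon)$ be the least $T\ge1$ with $\mathcal E(T)\le\epsilon$.

**Theorem 1.** *There are $c,C>0$, depending only on $(L,\mu,D,B)$, such that for all $T\ge2$,*
$$
\frac{c}{T^p}\le\mathcal E(T)\le\frac{C\log T}{T^p}\quad\text{if }p<\infty,\qquad\qquad \mathcal E(T)\le Ce^{-cT}\quad\text{if }p=\infty.
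$$

The dependence on the parameters is described by
$$
\mathcal N(\epsilon)=\sup_{0\le v\le D,\ v\ne0}\ \ \min_{i:\,v_i>0}\ \frac{v_i\,(Lv)_i}{\mu_iv_i^2+\epsilon},
$$
where inequalities between vectors are coordinatewise. Note that $\mathcal N(\epsilon/a)\le a\,\mathcal N(\epsilon)$ for $a\ge1$.

**Theorem 2.** *For an absolute constant $C$, all parameters and all $\epsilon>0$,*
$$
\mathcal N(\epsilon)/64\ \le\ \mathcal T(\epsilon)\ \le\ Cn\,\big(1+\mathcal N(\epsilon)\big)\log^3(3+B/\epsilon).
$$

The upper bounds are proved in Section 3, except for the case $p=\infty$ of Theorem 1, which is in Section 5. The lower bounds are proved in Section 4.

## 3 An Accelerated Solution to General-Sum Games via Optimism and Caution

### 3.1 Analysis of the weighted regret and the movement of one player

We drop the index $i$. At step $t$ the player receives a hint $\hat h_t$, plays $x_t$, and then receives a loss $h_t$. Hints and losses are arbitrary lower semicontinuous $\mu$-strongly convex functions that vary by at most $B$. For a nondecreasing sequence $\Lambda_t\ge0$, define
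$$
\Psi_t=\Lambda_tR+\sum_{s<t}\alpha_sh_s,\qquad z_t=\operatorname*{argmin}_K\Psi_t,\qquad X_t(h)=\operatorname*{argmin}_K\,(\Psi_t+\alpha_th).
$$
We call $z_t$ the *leader* and $X_t(h)$ the *response* to $h$. The player plays $x_t=X_t(\hat h_t)$, which is OptimisticFTRL. We allow $\Lambda_t=0$ only when $\mu>0$; then $z_1$ is arbitrary. Put
$$
w_t=\|x_t-z_t\|,\qquad\delta_t=\operatorname{Lip}(h_t-\hat h_t),\qquad\eta_t=\frac{\alpha_t}{\Lambda_t+\mu A_t}.
$$
By (2), responses are stable:
$$
\|X_t(h)-X_t(h')\|\le\eta_t\operatorname{Lip}(h-h').\tag{3}
$$
The first lemma is the standard optimistic bound.

**Lemma 1.** $\displaystyle \mathrm{Reg}\le\frac{\Lambda_{S+1}D^2}2+\frac12\sum_{t=1}^S\Big[\alpha_t\eta_t\delta_t^2-(\Lambda_t+\mu A_{t-1})w_t^2\Big].$

*Proof.* The function $\Psi_t+\alpha_t\hat h_t$ is $(\alpha_t/\eta_t)$-strongly convex and is minimized at $x_t$. So for every $u\in K$,
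$$
\begin{aligned}
\Psi_{t+1}(u)\ge\Psi_t(u)+\alpha_th_t(u)&\ge\Psi_t(x_t)+\alpha_th_t(x_t)+\frac{\alpha_t}{2\eta_t}\|u-x_t\|^2-\alpha_t\delta_t\|u-x_t\|\\
&\ge\Psi_t(x_t)+\alpha_th_t(x_t)-\tfrac12\alpha_t\eta_t\delta_t^2.
\end{aligned}
$$
Also $\Psi_t(x_t)\ge\min\Psi_t+\frac12(\Lambda_t+\mu A_{t-1})w_t^2$. Minimize over $u$ and sum over $t$. Then use $\min\Psi_1\ge0$ and $\min\Psi_{S+1}\le\Lambda_{S+1}D^2/2+\min\sum_t\alpha_th_t$. ∎

In [1] the negative term pays for the opponent's regret. We use it to pay for more regularization. A *cautious* player starts from $\Lambda_1>0$ and sets
$$
\Lambda_{t+1}=\Lambda_t\,(1+w_t^2/D^2).\tag{4}
$$

**Lemma 2.** *For all hints and losses, a cautious player satisfies*
$$
\mathrm{Reg}\le\frac{\Lambda_1D^2}2+\frac12\sum_{t=1}^S\alpha_t\eta_t\delta_t^2,\qquad\quad\sum_{t=1}^Sw_t^2\le3D^2\ln\Big(1+\frac{BA_S}{\Lambda_1D^2}\Big).
$$

*Proof.* By (4), $(\Lambda_{S+1}-\Lambda_1)D^2=\sum_t\Lambda_tw_t^2$. Together with Lemma 1, this gives the first claim.

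Adding the strong convexity inequalities at the minimizers $z_t$ and $x_t$ gives
$$
\Lambda_tw_t^2\le\alpha_t\big(\hat h_t(z_t)-\hat h_t(x_t)\big)\le\alpha_tB.
$$
Hence $\prod_t(1+w_t^2/D^2)=\Lambda_{S+1}/\Lambda_1\le1+BA_S/(\Lambda_1D^2)$. Finally, $w_t^2/D^2\le4$, and $q\le3\ln(1+q)$ on $[0,4]$. ∎

The total squared movement is therefore logarithmic, whatever the other players do. This bound takes the place of the zero-sum assumption.

### 3.2 Analysis of the hints

Hints are produced by rehearsal. A *schedule* gives each player a commitment round $m_i\in\{1,\dots,M\}$. It labels each earlier round *wait* or *respond*, and round $0$ is always *wait*.

> **Algorithm 1: Cautious optimistic dynamics**
>
> For each stage $t=1,\dots,S$:
>
> 1. In rounds $m=0,\dots,M$, player $i$ plays as follows.
>    * If it waits, it plays its leader $z_{i,t}$.
>    * If it responds, or if $m=m_i$, it plays its response to the loss it observed in round $m-1$.
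>    * If $m>m_i$, it repeats its previous action.
> 2. The profile $x^t$ of round $M$ receives weight $\alpha_t$. Player $i$ records $h_{i,t}=\ell_i(\cdot,x^t_{-i})$ and applies (4).

Given the schedule, each player uses only its own losses. Its hint $\hat h_{i,t}$ is the loss it observed in round $m_i-1$.

In the next lemma, fix a nonempty set of stages. Write $|a|$ for the Euclidean norm of a sequence $(a_t)$ over these stages, and $\bar\eta_i$ for the maximum of $\eta_{i,t}$ over them.

**Lemma 3.** *Let $v^0\ge v^1\ge\dots\ge v^M\ge0$ be vectors in $\mathbb R^n$. Suppose that for every $i$ and $m<m_i$ we have $v_i^m>0$ and*
$$
v_i^m\ge|w_i|\ \text{ if $i$ waits in round $m$},\qquad v_i^m\ge4\bar\eta_i(Lv^{m-1})_i\ \text{ if $i$ responds in round $m$}.
$$
*Then $|\delta_i|\le(Lv^{m_i-1})_i$ for every $i$.*

*Proof.* In each stage, consider the distance from the action of $i$ in round $m$ to its final action $x_i^t$. Let $e_i^m$ be the Euclidean norm of these distances over the stages. It vanishes for $m\ge m_i$. By (1) and Minkowski's inequality, the Lipschitz distances from the round-$m$ losses of $i$ to its final losses have norm at most $(Le^m)_i$.

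Let $r=\max\{e_i^m/v_i^m: 1\le i\le n,\ m<m_i\}$, so that $e^m\le rv^m$ for all $m$. If $i$ waits in round $m$, then $e_i^m=|w_i|\le v_i^m$. If it responds in round $m<m_i$, then (3) gives
$$
e_i^m\le\bar\eta_i\big[(Le^{m-1})_i+(Le^{m_i-1})_i\big]\le2r\bar\eta_i(Lv^{m-1})_i\le rv_i^m/2.
$$
Thus $r\le\max(1,r/2)$, so $r\le1$. The claim follows from $|\delta_i|\le(Le^{m_i-1})_i$. ∎

### 3.3 Convergence rate

**Theorem 3.** *Let $p<\infty$, $\alpha_t=t^{p-1}$ and $\Lambda_{i,1}=1$. There is a schedule with $M\le np$, depending only on the graph and on which players are curved, for which Algorithm 1 has $\mathrm{Reg}_i=O(\log S)$ for all $i$ and all $S\ge2$. Its gap after $T$ rounds is $O(\log T/T^p)$.*

*Proof.* **The schedule.** Put $k_i^0=0$. For $m\ge1$ let $a_i^m=\min_{j\to i}k_j^{m-1}$, where the empty minimum is $\infty$. Define
$$
\text{flat }i:\quad k_i^m=\begin{cases}\infty&a_i^m\ge p-1,\\0&\text{otherwise,}\end{cases}\qquad\quad
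\text{curved }i:\quad k_i^m=\begin{cases}\infty&a_i^m\ge p/2-1,\\a_i^m+1&\text{otherwise.}\end{cases}
$$
Let $m_i$ be the first $m$ with $k_i^m=\infty$. In rounds $1\le m<m_i$, flat players wait and curved players respond.

If $p=1$, every $m_i$ equals $1$. Suppose $p\ge2$, so that $p$ is even. The recursion is monotone and $k^1\ge k^0$, so $k^m$ is nondecreasing. Its entries lie in $\{0,\dots,p/2-1,\infty\}$, so it reaches a fixed point within $np$ steps.

Suppose the fixed point has a finite entry. For each player with a finite entry, choose an in-neighbor attaining the minimum; its entry is finite too. Following these choices gives a cycle $C$. Along $C$, the value $k$ is $0$ at flat players, increases by one at each curved player, and never exceeds $p/2-1$. So $C$ contains a flat player, and either $p(C)=1$ or $p(C)\le p-2$. Both contradict the definition of $p$. Hence every $m_i\le np$.

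**The regret.** Since $A_t\ge t^p/p$, a curved player has $\eta_{i,t}\le p/(\mu_it)$. A flat player has $\eta_{i,t}\le t^{p-1}$. Choose $c\ge1$ with $c\ge4p\bar L/\mu_i$ for all curved $i$, and put $W_t=\max_iw_{i,t}$.

For a single stage $t>c$ and any $W>W_t$, the vectors $v_i^m=W(c/t)^{k_i^m}$ satisfy the hypotheses of Lemma 3. Letting $W\downarrow W_t$ gives
$$
\delta_{i,t}\le\bar LW_t\,(c/t)^{p-1}\ \text{ for flat }i,\qquad\delta_{i,t}\le\bar LW_t\,(c/t)^{p/2-1}\ \text{ for curved }i.
$$
In both cases $\alpha_t\eta_{i,t}\delta_{i,t}^2=O(W_t^2)$. The stages $t\le c$ contribute a constant, because $\delta_{i,t}\le2(LD)_i$. The second part of Lemma 2 gives $\sum_tW_t^2=O(\log S)$, and the first part then gives $\mathrm{Reg}_i=O(\log S)$. Divide by $A_S\ge S^p/p$, with $S=\lfloor T/(M+1)\rfloor$. ∎

**Remark:** The proof shows where the exponent comes from. A curved player averages its past losses, so it damps a disturbance by a factor of order $1/t$. A run of $k$ curved players damps it by $t^{-k}$. Regret is quadratic in the disturbance, and Lemma 2 bounds the sum of the squared disturbances, so we get $T^{-2k}$. The rehearsal need not be a contraction, because a flat player responds only once per stage. Requiring contraction on a ring of $n$ players with $f$ flat ones would lead to the exponent $n/f$, which can be much smaller than $p$.

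### 3.4 The upper bound for arbitrary parameters

Given $\epsilon>0$ and $N\ge1$, choose
$$
\alpha_t=(1+1/N)^{t-1},\qquad S=\lceil N\log_2(2+B/\epsilon)\rceil,\qquad\Lambda_{i,1}=\epsilon A_S/D_i^2.\tag{5}
$$
Then $N\alpha_t=A_{t-1}+N$ and $A_S\ge N(1+B/\epsilon)$. In particular $\Lambda_{i,1}\ge N\mu_i$. For $t\le S$ and any nondecreasing $\Lambda_{i,t}$, it follows that
$$
N\alpha_t\le2A_S,\qquad N\mu_i\alpha_t\le\Lambda_{i,t}+\mu_iA_{t-1},\qquad N\eta_{i,t}\,\mu_i\le1,\qquad N\eta_{i,t}\,\epsilon/D_i^2\le2.\tag{6}
$$

*Proof of the upper bound in Theorem 2.* Put
$$
\sigma^2=3\ln(2+B/\epsilon)>1,\qquad N=9\,\mathcal N(\epsilon/\sigma^2)+1,\qquad\theta_i=\max\{\sqrt{\epsilon\mu_i},\ \epsilon/D_i\},
$$
and run Algorithm 1 with (5).

**The schedule.** Let $v^0=\sigma D$. For $m\ge1$, let $s^m=Lv^{m-1}/N$ and
$$
v_i^m=\begin{cases}0&\text{if }s_i^m\le\theta_i,\\ \min\{\sigma D_i,\ 4s_i^m/\mu_i\}&\text{otherwise,}\end{cases}
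$$
where division by $\mu_i=0$ gives $\infty$. The recursion is monotone and $v^1\le v^0$, so $v^m$ is nonincreasing. Let $m_i$ be the first $m$ with $v_i^m=0$. Before then, player $i$ waits if $v_i^m=\sigma D_i$ and responds otherwise.

We claim that if $v=v^{m-1}$ is nonzero, then $v_i^m\le v_i/2$ for some $i$ in its support. If not, every $i$ in the support has $s_i^m>\theta_i$ and $s_i^m\ge\mu_iv_i/8$. Moreover
$$
v_is_i^m\ge v_i^ms_i^m\ge\min\{\sigma D_i\theta_i,\ 4\theta_i^2/\mu_i\}\ge\epsilon.
$$
Hence $9v_is_i^m\ge\mu_iv_i^2+\epsilon$ on the support. The vector $v/\sigma$ then shows that $\mathcal N(\epsilon/\sigma^2)\ge N/9$, a contradiction.

A positive $v_i^m$ lies between $\min\{\sigma D_i,4\sqrt{\epsilon/\mu_i}\}$ and $\sigma D_i$. Since $\mu_iD_i^2\le B$, each coordinate can be halved only $O(\sigma^2)$ times before it vanishes. So $M=O(n\sigma^2)$.

**The regret.** Consider all $S$ stages together. Lemma 2 gives $|w_i|\le\sigma D_i$. With (6), this verifies the hypotheses of Lemma 3, so $|\delta_i|\le N\theta_i$. By Lemma 2 and (6),
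$$
\frac{\mathrm{Reg}_i}{A_S}\le\frac\epsilon2+\frac{\bar\eta_i}N|\delta_i|^2\le\frac\epsilon2+N\bar\eta_i\theta_i^2\le\frac{5\epsilon}2.
$$
The number of rounds is $S(M+1)=O(nN\sigma^4)$, and $N\le9\sigma^2\mathcal N(\epsilon)+1$. Replace $\epsilon$ by $\epsilon/3$. ∎

## 4 The Exponent Cannot Be Improved

A hard game must deal with a feature of coarse equilibria: a player can earn negative regret on one part of its action and use it to neglect another part. We build a chain in which such earnings never cover the cost of breaking a link.

**Theorem 4.** *Let $0\le v\le D$ have nonempty support $I$, and let $Q\ge2$. Suppose that $(Lv)_i>0$ and $(Lv)_i\ge2Q\mu_iv_i$ for all $i\in I$. Then, even for Euclidean games,*
$$
\mathcal E(T)\ge\frac1{16Q}\Big(1-\frac1Q\Big)^T\min_{i\in I}v_i(Lv)_i.
$$

*Proof.* **The game.** Players outside $I$ have a single action. For $i,k\in I$ put
$$
c_i=v_i(Lv)_i,\qquad P_{ik}=\frac{L_{ik}v_k}{(Lv)_i},\qquad\omega_j=\frac1Q\Big(1-\frac1Q\Big)^{j-1}.
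$$
The matrix $P$ is stochastic. Let $\pi$ be a probability vector with $\pi P=\pi$.

Put $J=T+1$ and $d=6nJ^2$. The action of $i\in I$ consists of blocks $x_{ij}=v_i\sqrt{\omega_j}\,\xi_{ij}$ for $1\le j\le J$, where each $\xi_{ij}$ ranges over the unit ball of $\mathbb R^d$. Then $\|x_i\|\le v_i\le D_i$, and we take $R_i=\frac12\|\cdot\|^2$.

Draw vectors $u_{ij}$ independently and uniformly from the standard basis of $\mathbb R^d$. Define numbers in $[0,1]$ by
$$
a_{i0}=1,\qquad a_{ij}=\max\{0,\ 2\langle u_{ij},\xi_{ij}\rangle-1\},\qquad b_{ij}=\sum_{k\in I}P_{ik}\,a_{k,j-1},
$$
and let
$$
\ell_i(x)=\frac{\mu_i}2\|x_i\|^2-\frac{c_i}2\sum_{j=1}^J\omega_j\,b_{ij}\,\langle u_{ij},\xi_{ij}\rangle.
$$

Since $P_{ii}=0$, the second term is linear in $x_i$. Its gradient in block $j$ is $-\frac12(Lv)_i\sqrt{\omega_j}\,b_{ij}u_{ij}$. This is constant for $j=1$. For $j\ge2$ it changes by at most $\sum_kL_{ik}\|x_{k,j-1}-x'_{k,j-1}\|$ between profiles $x$ and $x'$, because $\omega_j\le\omega_{j-1}$. Minkowski's inequality gives (1). The loss varies by at most $\mu_iv_i^2/2+c_i\le B$. So the game has the required parameters.

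**An equilibrium must reach the last block.** Let $x_i^*$ be the action with $\xi_{ij}=u_{ij}$ for all $j$. From $1-a_{ij}=\min\{1,\,2-2\langle u_{ij},\xi_{ij}\rangle\}$ we get
$$
1-\langle u_{ij},\xi_{ij}\rangle\ge\tfrac12(1-a_{ij}),\qquad1-\|\xi_{ij}\|^2\le1-a_{ij}.
$$
We also have $b_{ij}(1-a_{ij})\ge b_{ij}-a_{ij}$ and $\mu_iv_i^2\le c_i/(2Q)$. Hence, at every profile,
$$
\frac4{c_i}\big[\ell_i(x)-\ell_i(x_i^*,x_{-i})\big]\ge\sum_{j=1}^J\omega_j\Big[b_{ij}-a_{ij}-\frac{1-a_{ij}}Q\Big].
$$
Put $\varphi_j=\sum_i\pi_i(1-a_{ij})$, so that $\varphi_0=0$. Since $\pi P=\pi$, the $\pi$-average of the right side is
$$
\sum_{j=1}^J\omega_j\Big[\varphi_j-\varphi_{j-1}-\frac{\varphi_j}Q\Big]=\sum_{j=1}^J\big[\omega_{j+1}\varphi_j-\omega_j\varphi_{j-1}\big]=\omega_{J+1}\varphi_J.
$$
Therefore every distribution $\nu$ satisfies
$$
\operatorname{gap}(\nu)\ge\tfrac14\,\omega_{J+1}\,\mathbb E_\nu[\varphi_J]\,\min_{i\in I}c_i.\tag{7}
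$$

**A method cannot reach it.** Fix the method's random seed. Consider an auxiliary run in which round $t$ is answered with the terms $j>t$ deleted from the sums defining the losses. In this run, the profile of round $t$ is independent of all $u_{kj}$ with $j\ge t$. The output is independent of all $u_{kJ}$.

A vector in the unit ball has at most three coordinates exceeding $1/2$. So, except with probability $3nJT/d$, every round $t$ of the auxiliary run has $a_{kj}=0$ for all $k$ and all $j\ge t$. In that event the deleted terms vanish, and the auxiliary run coincides with the true run. The auxiliary output has $\mathbb E\,a_{kJ}\le3/d$. Hence the true output has
$$
\mathbb E\,\varphi_J\ge1-3nJT/d-3/d\ge\tfrac12.
$$
Substitute this in (7), and use $\omega_{J+1}\ge\frac1{2Q}(1-1/Q)^T$. The bound holds on average over the seed and the game, so it holds for some fixed game. ∎

*Proof of the lower bound in Theorem 2.* Suppose $1\le T<\mathcal N(\epsilon)/64$. Some $v$ satisfies $v_i(Lv)_i>64T(\mu_iv_i^2+\epsilon)$ on its support. Apply Theorem 4 with $Q=2T$. Since $(1-1/Q)^T\ge1/2$, we get $\mathcal E(T)>\epsilon$. ∎

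*Proof of the lower bound in Theorem 1.* Take a cycle $C$ with $p(C)=p<\infty$. For $i\in C$, let $k_i=0$ if $i$ is flat. If $i$ is curved, let $k_i$ be its position in its run of curved players. Let $\lambda$ be the smallest positive entry of $L$ and $D_*=\min_iD_i$. Choose $c\in(0,1]$ with $2c\mu_i\le\lambda$ for all $i$. Put $Q=2T$, and let $v_i=D_*(c/Q)^{k_i}$ on $C$ and $v_i=0$ elsewhere.

Let $j$ precede $i$ on $C$. If $i$ is curved, then $(Lv)_i\ge\lambda v_j=\lambda Qv_i/c\ge2Q\mu_iv_i$. In every case $k_i+k_j\le p-1$, so
$$
v_i(Lv)_i\ge\lambda D_*^2(c/Q)^{p-1}.
$$
Theorem 4 gives $\mathcal E(T)=\Omega(T^{-p})$. ∎

## 5 Nesterov's Rates Hold without the Logarithm

When responses contract, each player's hint error can be charged to its own movement. It is enough to let the largest move go first. This requires the players to compare one number per round.

> **Algorithm 2: Largest move first**
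>
> Keep $\Lambda_{i,t}=\Lambda_i$ constant. In stage $t$, given a positive vector $v$:
>
> 1. Repeat $n$ times. Committed players play their committed actions, and the others play their leaders. Each uncommitted player computes its response to the loss just observed. One with the largest value of $\|\text{response}-z_{i,t}\|/v_i$ commits to its response.
> 2. Play the committed profile $x^t$, and record its losses with weight $\alpha_t$.

**Lemma 4.** *Suppose that in every stage, and for every $i$,*
$$
\eta_{i,t}(Lv)_i\le v_i/3\qquad\text{and}\qquad\Lambda_i+\mu_iA_t\le4(\Lambda_i+\mu_iA_{t-1}).
$$
*Then $\mathrm{Reg}_i\le\Lambda_iD_i^2/2$ for every $i$.*

*Proof.* Fix a stage and number the players in order of commitment. Fix $k$, and let $W=\max_{l\ge k}w_l/v_l$. From round $k$ onward only players $j\ge k$ move, each by at most $Wv_j$. By (1) and (3), the response of any player $l\ge k$ changes by at most $Wv_l/3$.

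In round $k$, that response was within $v_lw_k/v_k$ of the leader of $l$, by the choice of $k$. Thus $W\le w_k/v_k+W/3$, or $W\le\frac32w_k/v_k$. It follows that $\eta_k\delta_k\le Wv_k/3\le w_k/2$. Therefore
$$
\alpha_t\eta_k\delta_k^2=(\Lambda_k+\mu_kA_t)(\eta_k\delta_k)^2\le(\Lambda_k+\mu_kA_{t-1})w_k^2,
$$
and every term of the sum in Lemma 1 is nonpositive. ∎

### 5.1 The rates $1/T$ and $1/T^2$

**Corollary 1.** *If $p=1$, then $\mathcal E(T)=\Theta(1/T)$. If $p=2$ and no edge joins two flat players, then $\mathcal E(T)=\Theta(1/T^2)$.*

*Proof.* The lower bounds were proved in Section 4. For $p=1$, apply Lemma 4 with $\alpha_t=1$, $v=\mathbf 1$ and $\Lambda_i=\max\{3\bar L,\mu_i\}$.

For $p=2$, let $\mu_*$ be the smallest positive $\mu_i$. Take $\alpha_t=t$ and $\Lambda_i=\Lambda=\max\{18\bar L^2/\mu_*,\ \max_j\mu_j\}$. In stage $t$, put $v_i=1$ for flat players. For curved players put
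$$
v_i=\tau_t:=3\bar L\min\{t/\Lambda,\ 2/(\mu_*t)\}\le3\bar L\sqrt{2/(\mu_*\Lambda)}\le1.
$$
A curved player has $\eta_{i,t}(Lv)_i\le\eta_{i,t}\bar L\le\tau_t/3$. A flat player has only curved in-neighbors, so $\eta_{i,t}(Lv)_i\le t\bar L\tau_t/\Lambda\le1/3$. The second hypothesis of Lemma 4 holds because $\Lambda\ge\mu_i$ and $A_t\le3A_{t-1}$ for $t\ge2$. The regrets are therefore bounded, and $A_S\ge S^2/2$. ∎

If the graph is symmetric, every flat player with a neighbor lies on a cycle of length two. So $p\in\{1,2,\infty\}$, and Corollary 1 covers both finite cases. Exponents strictly between $2$ and $\infty$ require one-way influence, which a zero-sum pair cannot have.

### 5.2 Accelerated linear rate

Let $\rho$ be the spectral radius of the matrix $(L_{ij}/\mu_i)$ restricted to the curved players, or $0$ if there are none.

**Theorem 5.** *If $p=\infty$, then*
$$
\mathcal T(\epsilon)\le(n+1)\big\lceil(9\rho+1)\log_2(2+B/\epsilon)\big\rceil.
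$$
*If $\rho\ge4$, then $\mathcal T(\epsilon)\ge(\rho/4)\ln(c/\epsilon)$ for some $c>0$ independent of $\epsilon$.*

*Proof.* Run Algorithm 2 with (5) and $N=9\rho+1$. Let $\Gamma_{ij}=L_{ij}/(\mu_i+\epsilon/D_i^2)$. No flat player lies on a cycle, so the spectral radius of $\Gamma$ is at most $\rho$. Thus $v=\sum_{k\ge0}(9\Gamma/N)^k\mathbf 1$ is a positive vector with $\Gamma v\le Nv/9$.

By (6), $\eta_{i,t}(\mu_i+\epsilon/D_i^2)\le3/N$, so $\eta_{i,t}(Lv)_i\le v_i/3$. The second inequality of (6) gives the other hypothesis of Lemma 4. The gap is therefore at most $\epsilon/2$.

For the lower bound, take a nonnegative eigenvector for $\rho$, extend it by zero, and scale it to lie below $D$. Apply Theorem 4 with $Q=\rho/2$, and use $1-2/\rho\ge e^{-4/\rho}$. ∎

This completes the proof of Theorem 1. For two curved players, $\rho=\sqrt{L_{12}L_{21}/(\mu_1\mu_2)}$. With the parameters of the strongly convex Fenchel game of [1], this is $\sqrt\kappa$.

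## 6 Dynamics in Which Every Round Counts

We now remove the rehearsals in two cases. Let $K$ be Euclidean with diameter at most $\Delta$, and write $\operatorname{prox}_g(z)=\operatorname*{argmin}_{x\in K}\{g(x)+\frac12\|x-z\|^2\}$. Given convex losses $g_t$ and hints $\hat g_t$, the *relaxed learner* starts from $z_1\in K$, plays $x_t=\operatorname{prox}_{\hat g_t}(z_t)$, and updates
$$
x_t^+=\operatorname{prox}_{g_t}(z_t),\qquad\frac1{\beta_t}=2+\frac1{2\Delta^2}\sum_{s\le t}\|x_s^+-z_s\|^2,\qquad z_{t+1}=z_t+\beta_t(x_t^+-z_t).
$$
Its anchor $z_t$ slows down, while its reaction to the hint stays at full strength. The proofs of the following results are in the appendix.

**Lemma 5.** *If $\operatorname{Lip}(g_t-\hat g_t)\le\delta_t$, then for all $T$ and $u\in K$,*
$$
\sum_{t=1}^T\big[g_t(x_t)-g_t(u)\big]\le\Delta^2+\frac12\sum_{t=1}^T\delta_t^2,\qquad\quad\sum_{t=1}^T\|z_{t+1}-z_t\|^2\le\Delta^2.
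$$

Consider the protocol of [1], in which the $y$-player moves first and the $x$-player sees $y_t$. Let the $x$-player have action set $K$, let the $y$-player be $\mu$-strongly convex, and let $L_{xy},L_{yx}>0$. The two losses are otherwise unrelated.

**Theorem 6.** *Let $\alpha_t=t$ and $\gamma=\mu/(8L_{xy}L_{yx})$. Let the $y$-player run OptimisticFTL, that is, the learner of Section 3.1 with $\Lambda_t=0$ and hint $\ell_y(\cdot,x_{t-1})$. Let the $x$-player run the relaxed learner from $z_1=x_0$ with $g_t=\hat g_t=\gamma t\,\ell_x(\cdot,y_t)$. Then for every $T$,*
$$
\mathrm{Reg}_x\le8L_{xy}L_{yx}\Delta^2/\mu,\qquad\mathrm{Reg}_y\le19L_{yx}^2\Delta^2/\mu.
$$
*The weighted play is therefore an $O(1/T^2)$-CCE.*

For simultaneous play without curvature we have the following.

**Theorem 7.** *Let all $K_i$ be Euclidean with diameters at most $\Delta_i$, and let $\gamma=1/(2\|L\|_2)$, where $L\neq0$ and $\|L\|_2$ is the spectral norm. After one initial round at $x^0=z_1$, let each player run the relaxed learner with $g_t=\gamma\ell_i(\cdot,x_{-i}^t)$ and $\hat g_t=g_{t-1}$. Then every player's unweighted regret over rounds $1,\dots,T$ is at most $4\|L\|_2\sum_j\Delta_j^2$.*

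Two gaps remain. We do not know whether the logarithm in Theorem 1 can be removed outside the cases of Corollary 1. We have also not determined the best dependence on $n$ and on the logarithms in Theorem 2.

## References

[1] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. NeurIPS, 2018.

[2] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Mathematics Doklady, 1983.

[3] J. Abernethy, K. Lai, K. Levy and J.-K. Wang. Faster rates for convex-concave games. COLT, 2018.

[4] J.-K. Wang, J. Abernethy and K. Levy. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. arXiv:2111.11309.

[5] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. Journal of Mathematical Imaging and Vision, 2011.

[6] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming, 2021.

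[7] J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. Mathematical Programming, 2022.

[8] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

[9] V. Syrgkanis, A. Agarwal, H. Luo and R. Schapire. Fast convergence of regularized learning in games. NeurIPS, 2015.

[10] C. Daskalakis, M. Fishelson and N. Golowich. Near-optimal no-regret learning in general games. NeurIPS, 2021.

[11] O. Abbadi, R. Laraki and P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113.

[12] A. Soleymani and G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976.

[13] J. Ha and H. Luo. Cautiously adaptive optimistic Hedge in general-sum games: constant regret and (doubly) exponential improvement. arXiv:2611.41020.

[14] Y. Tao and W. Zheng. Optimal alternating regret for online learning and games. arXiv:2608.24731.

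[15] G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer and T. Sandholm. Near-optimal no-regret learning dynamics for general convex games. NeurIPS, 2022.

[16] G. Piliouras, R. Sim and S. Skoulakis. Beyond time-average convergence: near-optimal uncoupled online learning via clairvoyant multiplicative weights update. NeurIPS, 2022.

[17] G. Farina, C. Kroer, C.-W. Lee and H. Luo. Clairvoyant regret minimization: equivalence with Nemirovski's conceptual prox method and extension to general convex games. Preprint, 2022.

[18] C. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. Journal of the ACM, 2008.

[19] I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[20] A. Soleymani, G. Piliouras and G. Farina. Faster rates for no-regret learning in general games via cautious optimism. STOC, 2025.

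[21] F. Bach and K. Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. COLT, 2019.

[22] A. Ene, H. Nguyen and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. AAAI, 2021.

[23] Y.-G. Hsieh, K. Antonakopoulos, V. Cevher and P. Mertikopoulos. No-regret learning in games with noisy feedback: faster rates and adaptivity via learning rate separation. NeurIPS, 2022.

[24] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[25] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Proof of Lemma 5

Let $q_t=\|x_t^+-z_t\|^2$. Optimality of $x_t$ gives $\hat g_t(x_t)-\hat g_t(x_t^+)\le\langle z_t-x_t,x_t-x_t^+\rangle$. The right side is at most $\frac12q_t-\frac12\|x_t-x_t^+\|^2$. Hence
$$
g_t(x_t)-g_t(x_t^+)\le\tfrac12q_t-\tfrac12\|x_t-x_t^+\|^2+\delta_t\|x_t-x_t^+\|\le\tfrac12q_t+\tfrac12\delta_t^2.
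$$
Optimality of $x_t^+$ and the update of $z_t$ give
$$
g_t(x_t^+)-g_t(u)\le\langle z_t-x_t^+,x_t^+-u\rangle=\frac{\|z_t-u\|^2-\|z_{t+1}-u\|^2}{2\beta_t}-\Big(1-\frac{\beta_t}2\Big)q_t.
$$
Add these inequalities and sum over $t$. Since $\beta_t\le1/2$, the terms in $q_t$ total at most $-\frac14\sum_tq_t$. Since $1/\beta_t$ is nondecreasing, the distance terms total at most
$$
\frac{\Delta^2}{2\beta_T}=\Delta^2+\frac14\sum_tq_t.
$$
This proves the first claim. For the second,
$$
\sum_t\beta_t^2q_t\le\int_0^\infty\Big(2+\frac q{2\Delta^2}\Big)^{-2}dq=\Delta^2.\qquad∎
$$

## B Proof of Theorem 6

Lemma 5 with $\delta_t=0$ gives $\mathrm{Reg}_x\le\Delta^2/\gamma$, which is the first bound.

Let $\hat y_t$ be the leader of the $y$-player. Put $m_t=\|x_t-x_{t-1}\|$ and $r_t=(t-1)\|y_t-\hat y_t\|$, and write $|\cdot|$ for the Euclidean norm over $1\le t\le T$. The $y$-player's hint error is at most $L_{yx}m_t$. Since $A_t=t(t+1)/2$, Lemma 1 gives
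$$
\mathrm{Reg}_y\le\frac{L_{yx}^2}\mu|m|^2-\frac\mu4|r|^2.\tag{8}
$$

Let $t\ge2$. The point $\hat y_t$ is the response at step $t-1$ to the true loss of that step. So (3) gives $\|\hat y_t-y_{t-1}\|\le2L_{yx}m_{t-1}/(\mu t)$.

Multiplying the optimality condition of $x_t$ by $(t-1)/t$ shows that
$$
x_t=\operatorname{prox}_{\gamma(t-1)\ell_x(\cdot,y_t)}\big(z_t+(x_t-z_t)/t\big).
$$
Compare this with the definition of $x_{t-1}$. Nonexpansiveness of the proximal map and (2) give
$$
\begin{aligned}
m_t&\le\Delta/t+\|z_t-z_{t-1}\|+\gamma(t-1)L_{xy}\|y_t-y_{t-1}\|\\
&\le\Delta/t+\|z_t-z_{t-1}\|+\frac{\mu r_t}{8L_{yx}}+\frac{m_{t-1}}4.
\end{aligned}
$$
Also $m_1\le\Delta$. Taking Euclidean norms and using Lemma 5, we obtain
$$
|m|\le\frac43\Big(1+\frac\pi{\sqrt6}\Big)\Delta+\frac{\mu|r|}{6L_{yx}},\qquad\text{so}\qquad|m|^2\le19\Delta^2+\frac{\mu^2|r|^2}{18L_{yx}^2}.
$$
Substituting in (8) proves the second bound. ∎

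## C Proof of Theorem 7

Put $m_{i,t}=\|x_i^t-x_i^{t-1}\|$ and $\delta_{i,t}=\gamma\sum_jL_{ij}m_{j,t}$. By (1), $\delta_{i,t}$ bounds the hint error of player $i$. Nonexpansiveness of the proximal map and (2) give
$$
m_{i,1}\le\Delta_i,\qquad m_{i,t+1}\le\|z_{i,t+1}-z_{i,t}\|+\delta_{i,t}.
$$
Let $\Delta^2=\sum_i\Delta_i^2$, and take Euclidean norms over all $i$ and $t\le T$. Lemma 5 gives $|m|\le\sqrt2\,\Delta+|\delta|$, and the choice of $\gamma$ gives $|\delta|\le|m|/2$. Thus $|\delta|\le\sqrt2\,\Delta$. By Lemma 5 again, the regret of player $i$ is at most $(\Delta_i^2+\Delta^2)/\gamma\le4\|L\|_2\Delta^2$. ∎
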